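# Limits of Entropy Estimation using One Round of MAP Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Maji, Hazan and Jaakkola bound the entropy $H$ of a perturb-max model by a quantity $U$ that can be estimated from one batch of MAP calls. On $n$ binary variables, $H\le U=O(\sqrt{nH})$. We ask whether a batch of calls can be used better, when the potential is arbitrary and is accessed only by maximizing it under unary perturbations. For independent Gumbel perturbations, we construct two models with asymptotically equal $U$ whose entropies lie at the two ends of the range that $U$ permits, with sharp constants. When $U=\Theta(n)$, telling them apart takes exponentially many samples. We then allow any polynomial number of non-adaptive queries, including correlated perturbations and clamping. For $\sqrt n\le k\le n/2$, such queries cannot distinguish $H\le k$ from $H\ge \sqrt{nk}/n^{o(1)}$. In this range the guarantee of $U$ is therefore optimal among one-round algorithms, up to a factor $n^{o(1)}$.

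## 1 Introduction

Active annotation needs a cheap measure of how uncertain a structured model is. Maji, Hazan and Jaakkola [15] proposed adding unary Gumbel noise to the potential, solving the maximum a-posteriori (MAP) problem, and recording the noise collected by the maximizer. They proved that the mean $U$ of this quantity bounds the entropy $H$ of the maximizer from above. The method treats the solver as a black box, and all its calls can be made in parallel.

The bound is exact for independent labels, but it can be as large as a constant times $\sqrt{nH}$. It also discards most of what the solver returns, so there are two natural ways to try to improve it. One is to compute a better statistic from the same perturbations, maximizers and optimal values. The other is to design a better batch, for example by resampling part of the noise, varying its scale, or clamping variables.

We prove limits on both approaches for general potentials on $n$ binary variables.

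* **Other statistics.** A standard rate-distortion argument confines $H$ to an interval determined by $U$. Theorem 1 gives two models that asymptotically attain its endpoints, yet look the same under independent Gumbel perturbations. For example, both can have $U\approx n/2$, with entropies about $0.193n$ and $n/2$, while $e^{\Omega(n)}$ samples are needed to distinguish them.
* **Other batches.** Theorem 2 allows arbitrary unary queries, provided they are chosen before any answer is seen. For $1\le k\le n/2$, a batch of $\exp(o(\log^2 n))$ queries cannot distinguish $H\le k$ from $H\ge\min\{\sqrt{nk},k^{3/2}\}/n^{o(1)}$. In particular, no such algorithm approximates $H$ within a factor $n^{1/4-\delta}$ for a fixed $\delta>0$.

Both results are information-theoretic. They concern the entropy of the perturb-max model, which is the quantity bounded in [15]. Our hard potentials are not required to be pairwise or supermodular.

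After discussing earlier work, we set up the query model and a general construction of random potentials. We then treat independent perturbations and arbitrary batches in turn.

## 2 Previous work

Perturb-max models were introduced in [17] and related to the partition function in [9]. The entropy bound appears in [15] and in the journal account [10]. Balog et al. [1] express $U-H$ as the sum of a sampling error and an error in the log-partition function. These works study particular estimators and do not rule out better ones.

The closest optimality result we know is due to Barvinok and Samorodnitsky [2]. They bound the log-cardinality of a set system on both sides by an expected maximum of random weights, and show that logistic weights are best for that statistic. Liu [14] gives two-sided rate-distortion bounds for a Gaussian analogue of $U$. In contrast, our lower bounds apply to every way of processing the answers.

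Estimating entropy from sampled labels alone is known to be hard [3, 16]. Those arguments do not cover an observer who also sees the perturbation and the optimal value. Here all answers must come from maximizing one potential, and that constraint is what makes $U$ informative.

We use several existing ideas. Our potentials are max-stable processes in de Haan's representation [5], with components built from random energy models [6]. The tilted law of the winning component appears in [7]. Our bound on the entropy of its index follows the Poisson coding arguments of [12, 13], and Lemma 2 is in the spirit of the mixing bounds of [8]. Moment matching is a standard method for entropy lower bounds [18]. We apply it to the sizes of hidden groups of variables that change label together.

## 3 Entropy estimation framework

A potential is a function $\theta:\{\pm1\}^n\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. A *query* $w\in\mathbb R^n$ is answered by
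$$V_\theta(w)=\max_y\{\theta(y)+\langle w,y\rangle\}$$
and the maximizer $y_\theta(w)$, with ties broken lexicographically. A *one-round algorithm* chooses all its queries, possibly at random, before seeing any answer. Its computation is unrestricted.

Let $\gamma_i(\pm1)$ be independent zero-mean Gumbel variables. Adding $\sum_i\gamma_i(y_i)$ amounts to the query $\xi_i=(\gamma_i(1)-\gamma_i(-1))/2$. Each $\tanh\xi_i$ is uniform on $(-1,1)$, and $E\xi_i^2=\pi^2/12$. Define
$$H(\theta)=H(y_\theta(\xi)),\qquad U(\theta)=E_\xi\langle\xi,y_\theta(\xi)\rangle .$$
Theorem 1 and Corollary 1 of [15] state that $H(\theta)\le U(\theta)$, with equality when $\theta$ is a sum of unary terms.

For the reverse direction, suppose $X$ is a discrete function of $\xi$, and $Ee^{S(\xi,x)}\le1$ for every fixed $x$. If $p$ is the law of $X$, then $E[p(X)e^{S(\xi,X)}]\le 1$. Jensen's inequality gives
$$H(X)\ge E\,S(\xi,X).\tag{1}$$
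For $\lambda>0$, set
$$\psi(\lambda)=E\log\cosh\lambda\xi_1,\qquad u(\lambda)=E[\xi_1\tanh\lambda\xi_1],\qquad r(\lambda)=\lambda u(\lambda)-\psi(\lambda).$$
Taking $e^{S(\xi,y)}=\prod_i(1+y_i\tanh\lambda\xi_i)$ in (1) gives the usual rate-distortion converse [4]:
$$H(\theta)\ge\lambda U(\theta)-n\psi(\lambda).\tag{2}$$
Thus $U=nu(\lambda)$ implies $nr(\lambda)\le H\le nu(\lambda)$. Since $\psi(\lambda)\le\pi^2\lambda^2/24$, optimizing over $\lambda$ also gives
$$H(\theta)\le U(\theta)\le1.3\sqrt{nH(\theta)}.\tag{3}$$

### 3.1 Poisson maxima of potentials

Fix $\beta>0$ and a nonzero finite measure $P$ on potentials $\varphi$, which we call *components*. Assuming the integral is finite, define
$$Z(w)=\int e^{\beta V_\varphi(w)}P(d\varphi),\qquad P_w(d\varphi)=\frac{e^{\beta V_\varphi(w)}}{Z(w)}P(d\varphi).$$
We call $P_w$ the *tilted law*. Let $\Pi$ be a Poisson process of pairs $(a,\varphi)$ with intensity $e^{-a}da\otimes P$, and put
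$$\theta(y)=\max_{(a,\varphi)\in\Pi}\{a/\beta+\varphi(y)\}.$$
Number the points in decreasing order of $a+\beta V_\varphi(0)$. Let $J$ be the index of the point that wins at the query $\xi$, and let $Y=y_\theta(\xi)$. We write $H_\Pi$ for entropy over $\xi$ with $\Pi$ fixed.

**Lemma 1** *The component that wins at a fixed query $w$ has law $P_w$. Moreover,*
$$E\,H_\Pi(J)\le2\beta\,EU(\theta)+3 .$$

**Proof:** Put $x_w=a+\beta V_\varphi(w)-\log Z(w)$. The pairs $(x_w,\varphi)$ have intensity $e^{-x}dx\otimes P_w$. Hence the winner has law $P_w$, and its $e^{-x_w}$ is an independent exponential variable of mean one.

Let $\ell=dP_w/dP_0$. Given the winner, the expected number of points preceding it is at most $e^{-x_0}=e^{-x_w}\ell(\varphi)$. Using $\log(1+\ell)\le\log\ell+1/\ell$, we get
$$E[\log J\mid\xi=w]\le E_{P_w}\log(1+\ell)\le \mathrm{KL}(P_w\|P_0)+1 .$$
We have $\langle w,y_\varphi(0)\rangle\le V_\varphi(w)-V_\varphi(0)\le\langle w,y_\varphi(w)\rangle$. Applying Jensen's inequality to $Z(w)/Z(0)$ therefore gives
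$$\mathrm{KL}(P_w\|P_0)\le\beta E_{P_w}\langle w,y_\varphi(w)\rangle-\beta E_{P_0}\langle w,y_\varphi(0)\rangle .$$
The last term averages to zero over $w=\xi$. Finally, comparison with the distribution $6/(\pi j)^2$ gives $EH_\Pi(J)\le2E\log J+\frac12$. □

A set of coordinates is a *tag* if each component forces those coordinates to equal a uniformly random sign vector, independently of its potential on the other coordinates. A tag makes it unlikely that one component wins at two distant queries. By Cauchy–Schwarz,
$$\int e^{\beta(V_\varphi(w)+V_\varphi(w'))/2}dP\le\rho(w,w')\sqrt{Z(w)Z(w')},\tag{4}$$
where
$$\rho(w,w')=\prod_{i\in\text{tag}}\frac{\cosh(\beta(w_i+w_i')/2)}{\sqrt{\cosh\beta w_i\cosh\beta w_i'}} .$$
Each factor is at most one. It is at most $\exp(-\beta^2(w_i-w_i')^2/20)$ when $\beta|w_i|,\beta|w'_i|\le1$, because $(\log\cosh)''\ge0.4$ on $[-1,1]$.

We write $\|\cdot\|_1$ for the total absolute mass of a signed measure.

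**Lemma 2** *Let $P^0,P^1$ have the same tag, and let $0<\varepsilon\le\frac12$. For each query $w_l$ among $w_1,\dots,w_N$, let $\mathcal N_l$ be a set of indices containing $l$. Suppose that for every $l$:*

*(a) the images of $Z^s(w_l)P^s_{w_l}$, for $s=0,1$, under*
$$\varphi\mapsto\big(y_\varphi(w_{l'}),\,V_\varphi(w_{l'})-V_\varphi(w_l)\big)_{l'\in\mathcal N_l}$$
*differ in norm by at most $\varepsilon Z^0(w_l)$;*

*(b) $\rho(w_l,w_{l'})\le\varepsilon$ for all $l'\notin\mathcal N_l$.*

*Then the answers of the two Poisson maxima to these queries are within total variation distance $O(N^3\varepsilon\log(1/\varepsilon))$.*

**Proof:** By (a), $Z^s(w_l)/Z^0(w_l)\in[\frac12,2]$. Put $K=2\log(1/\varepsilon)$ and $x_l=a+\beta V_\varphi(w_l)-\log Z^0(w_l)$. Call a point *present* at $l$ if $x_l\ge-\log K$. Its *record* lists $(l,x_l,y_\varphi(w_l))$ for all such $l$.

The number of points present at $l$ is Poisson with mean at least $K/2$. So, except with probability $N\varepsilon$, the records determine all the answers. The nonempty records form a Poisson process of finite intensity $\Lambda^s$, and it suffices to bound $\|\Lambda^0-\Lambda^1\|_1$.

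For each $l$, take the points whose first present index within $\mathcal N_l$ is $l$, and restrict their records to $\mathcal N_l$. Let $\tilde\Lambda^s$ be the sum over $l$ of the resulting intensities. A point with a nonempty record is counted exactly once, with its full record, unless it is present at some $l$ and some $l'\notin\mathcal N_l$.

Such an exceptional point has $x_l+x_{l'}\ge-2\log K$. Integrating over $a$ and using (4), these points have total intensity at most $2N^2K\varepsilon$. Each is counted at most $N$ times, so $\|\Lambda^s-\tilde\Lambda^s\|_1\le4N^3K\varepsilon$.

Now take the product of $e^{-x}dx$ on $[-\log K,\infty)$ with the measure in (a), divided by $Z^0(w_l)$. The $l$th term of $\tilde\Lambda^s$ is obtained from this product by a restriction and a map that do not depend on $s$. Hence $\|\tilde\Lambda^0-\tilde\Lambda^1\|_1\le NK\varepsilon$. □

## 4 Independent MAP perturbations

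A random energy model and a model with independent random fields can give the same distribution of maximizers at every single query, although their entropies are very different. Taking Poisson maxima extends this agreement to many queries and to the optimal values.

**Theorem 1** *For every $\delta\in(0,1)$ and $\lambda_0>0$ there is $c>0$ such that the following holds whenever $0<\lambda\le\lambda_0$ and $\lambda^2n\ge1/c$. There are random potentials $\theta^0,\theta^1$ such that, with probability at least $1-\delta$,*
$$U(\theta^0),\ U(\theta^1),\ H(\theta^1)\in(1\pm\delta)\,nu(\lambda),\qquad H(\theta^0)\in(1\pm\delta)\,nr(\lambda).$$
*For $N\le\exp(c\lambda^2n)$ independent copies of $\xi$, the joint laws of the queries and answers under $\theta^0$ and $\theta^1$ are within total variation distance $\delta$.*

**Proof:** Write $u=u(\lambda)$ and $r=r(\lambda)$. Implicit constants depend only on $\lambda_0$, so $u=\Theta(\lambda)$ and $r=\Theta(\lambda^2)$. We choose $\alpha>0$ small in terms of $\delta$ and $\lambda_0$, and then take $\lambda^2n$ large in terms of $\alpha$. Put $\beta=\alpha\lambda\le1$.

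Use $\lceil\alpha n\rceil$ coordinates as a tag. On the other $n'$ coordinates, let
$$\varphi^0(y)=G(y)/\lambda,\qquad\varphi^1(y)=\langle t,y\rangle .$$
The $G(y)$ are independent with distribution function $\exp(-e^{-x})$. The $t_i$ are independent with density proportional to $(\cosh\lambda t_i)^{\alpha-2}$. Let $\theta^0,\theta^1$ be the corresponding Poisson maxima.

*Indistinguishability.* On the $n'$ coordinates, let $q_w(y)=\prod_ie^{\lambda w_iy_i}/(2\cosh\lambda w_i)$. The maximizer for $\varphi^0$ has law $q_w$ and is independent of the Gumbel variable $g=\max_y\{G(y)+\log q_w(y)\}$. Tilting only reweights $g$ by $e^{\alpha g}$. So the tilted law of the label is $q_w$, and these coordinates contribute a constant times $\prod_i(\cosh\lambda w_i)^\alpha$ to $Z^0(w)$.

The same two conclusions hold for $\varphi^1$, by the following identity, which is checked by differentiation:
$$(\lambda-\beta)\int_{-x}^\infty(\cosh\lambda t)^{\alpha-2}e^{\beta(t+x)}dt=(\cosh\lambda x)^\alpha(1+\tanh\lambda x).\tag{5}$$
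Multiply $P^1$ by a constant so that $Z^0=Z^1$. Condition (a) of Lemma 2 then holds exactly, with $\mathcal N_l=\{l\}$.

For independent queries, $E\rho(\xi,\xi')\le\varepsilon^2$ for some $\varepsilon=\exp(-\Omega(\alpha^3\lambda^2n))$. Thus (b) fails with probability at most $N^2\varepsilon$, and Lemma 2 gives the total variation claim.

*The value of $U$.* In either model, after averaging over $\Pi$, the pairs $(\xi_i,Y_i)$ are independent. The conditional mean of $Y_i$ is $\tanh\beta\xi_i$ on the tag and $\tanh\lambda\xi_i$ elsewhere. Hence
$$n'u\le EU(\theta^s)\le nu,\qquad\operatorname{Var}U(\theta^s)\le\operatorname{Var}\langle\xi,Y\rangle\le n.$$
So $U(\theta^s)=(1+O(\alpha))nu$ with probability at least $1-\alpha$. Lemma 1 also gives $EH_\Pi(J)=O(\alpha\lambda^2n)$.

*The entropy of $\theta^0$.* Let $I$ be the rank of $G(Y)$, in decreasing order, among the values of $G$ in the winning component. Given $\xi=w$, $g$ and $Y$, the other values are Gumbel variables conditioned on upper bounds. Since $G(Y)=g-\log q_w(Y)$,
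$$E[I\mid w,g,Y]\le1+2^{n'}e^{-g}q_w(Y).$$
Under the tilt, $Ee^{-g}=1-\alpha$. As in Lemma 1, it follows that
$$E\log I\le E\,\mathrm{KL}(q_\xi\|\text{uniform})+1=n'r+1.$$
Comparison with the distribution proportional to $i^{-1-\alpha}$ gives $EH_\Pi(I)\le(1+\alpha)(nr+1)+\log(1+1/\alpha)$.

Since $(\Pi,J,I)$ determines $Y$, we obtain $EH(\theta^0)\le nr+O(\alpha\lambda^2n)$. The nonnegative slack in (2) therefore has mean $O(\alpha\lambda^2n)$. By Markov's inequality and the concentration of $U$, we have $H(\theta^0)=(1+O(\sqrt\alpha))nr$ with probability $1-O(\sqrt\alpha)$.

*The entropy of $\theta^1$.* Let $\ell(t,x)=-\log\Pr[\operatorname{sign}(t+\xi_1)=\operatorname{sign}(t+x)]$. For fixed $\Pi$, the event $(J,Y)=(j,y)$ implies that $y$ maximizes the perturbed $j$th component. Hence
$$EH_\Pi(J,Y)\ge n'E\ell(t,\xi_1),$$
where $t$ has its tilted law given $\xi_1$. By (5), the density of $t$ given $\xi_1=x$ is
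$$\frac{(\lambda-\beta)(\cosh\lambda t)^{\alpha-2}e^{\beta|t+x|}}{2(\cosh\lambda x)^\alpha}\ \ge\ (1-\alpha)(1-\beta|x|)\,\frac\lambda2\operatorname{sech}^2\lambda t .$$
For each fixed $t$, the one-variable equality $H=U$ reads $E\ell(t,\xi_1)=E[\xi_1\operatorname{sign}(t+\xi_1)]$. Its integral against $\frac\lambda2\operatorname{sech}^2\lambda t$ is $u$. Also, $\int E[|\xi_1|\ell(t,\xi_1)]dt$ is finite, since the integrand decays exponentially. Thus $E\ell\ge(1-\alpha)(u-O(\beta\lambda))$.

Subtracting $EH_\Pi(J)$ gives $EH(\theta^1)\ge(1-O(\alpha))nu$. Markov's inequality applied to $U(\theta^1)-H(\theta^1)\ge0$ completes the proof. □

At $\lambda=1$ we have $u=\frac12$ and $r=\log2-\frac12$, which is the example in the introduction. When $\lambda^2n$ is a large multiple of $\log n$, the ratio of the two entropies is of order $\sqrt{n/\log n}$.

**Corollary 1** *In the setting of Theorem 1, suppose a statistic $\hat H$ of the $N$ queries and answers satisfies $\Pr[\hat H\ge H(\theta)]\ge1-\delta$ for every $\theta$. Then, on input $\theta^0$, we have $\hat H\ge(1-2\delta)U(\theta^0)$ with probability at least $1-4\delta$.*

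**Proof:** The event $\hat H\ge(1-\delta)nu$ has probability at least $1-2\delta$ under $\theta^1$, and hence at least $1-3\delta$ under $\theta^0$. Intersect it with the event $U(\theta^0)\le(1+\delta)nu$. □

So on these potentials, where $U$ is asymptotically as loose as (2) allows, no valid upper bound computed from the same data is appreciably smaller.

## 5 Arbitrary batches of MAP perturbations

Correlated queries can distinguish the models above, because a small change in the query flips a few labels in one and many labels in the other. To handle every batch, we must also hide which variables move together.

**Theorem 2** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $N\ge1$ and $1\le k\le n/2$, and put $\kappa=\exp(C\sqrt{\log(nN)})$. There are random real-valued potentials $\theta^0,\theta^1$ such that each of the events*
$$H(\theta^0)\le k,\qquad H(\theta^1)\ge\min\{\sqrt{nk},\,k^{3/2}\}/\kappa$$
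*has probability at least $0.99$. For every fixed $w_1,\dots,w_N\in\mathbb R^n$, the answers of $\theta^0$ and $\theta^1$ are within total variation distance $0.01$.*

The proof occupies Sections 5.1–5.3. A component consists of many gadgets. Inside a gadget, variables form hidden blocks that flip as units, and the blocks are coupled by a random energy model. Queries near a given query see only the best $L$ labels of each gadget. We choose two distributions of block sizes that those labels cannot distinguish, although one has many more single-variable blocks.

### 5.1 The construction

Let $L=\lceil C_0\sqrt{\log(nN)}\rceil$ for a large absolute constant $C_0$. Put $Q=2^L$, and choose $C$ so that $\kappa\ge Q^{30}$. A quantity is *negligible* if it is at most $(nN)^{O(1)}2^{-L^2+O(L\log L)}$. All implicit constants in this section are absolute and independent of $C_0$. In particular, $e^{-\Omega(Q)}$ is negligible, and a large $C_0$ makes a negligible quantity smaller than any prescribed power of $1/(nN)$.

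Let $\Delta=\min\{\sqrt{n/k},\sqrt k\}$. If $\Delta\le Q^{30}$, take both potentials to be the same unary potential of entropy $k$. Otherwise, let $T$ be the largest power of two at most $\Delta/Q^5$, and let $n_1=\lfloor kT^2/Q\rfloor$. Then
$$T\ge Q^{24},\qquad Q^8T^4\le n_1\le n.$$
We use $n_1$ coordinates and fix the rest to $+1$. Set
$$\lambda=Q^{-4},\qquad\alpha=\frac1{4T},\qquad\beta=\alpha\lambda,\qquad R=T^2,\qquad B=R/Q,$$
$$D_0=Q^3T,\qquad D_1=T^3,\qquad d=6Q^3T^3,\qquad M=\lfloor n_1/(2d)\rfloor .$$
Partition the $n_1$ coordinates uniformly at random into $M$ gadgets of size $d$ and a tag containing the remainder. All components share this partition.

**Block sizes.** Identify measures on the nonnegative integers with their generating polynomials, and let $\mu_b(z)=(1+z+\dots+z^{b-1})/b$. Then
$$(z-1)(1-\mu_B)^L=(z-1)-\eta,\qquad\eta=\frac{z^B-1}B\sum_{j=0}^{L-1}(1-\mu_B)^j .$$
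The polynomial $\eta$ has degree at most $LB\le R$, with $\eta(1)=0$ and $\|\eta\|_1\le2Q/B$. Its positive and negative parts $\eta_\pm$ therefore have a common mass $\eta_0\le Q^2/T^2$. Define the probability distributions
$$\nu^0=\frac{1+\eta_+}{1+\eta_0},\qquad\nu^1=\frac{z+\eta_-}{1+\eta_0}.$$
Nearly all the mass of $\nu^s$ is at size $s$. However, since $\|(1-\mu_B)\mu_R\|_1\le B/R=1/Q$, we have
$$\|(\nu^1-\nu^0)\mu_R^L\|_1\le2Q^{-L}=2^{1-L^2}.\tag{6}$$

**Gadgets.** In model $s$, a gadget has $D_0$ *mask blocks* with sizes drawn from $\mu_R$ and $D_1$ *signal blocks* with sizes drawn from $\nu^s$, all independently. Empty blocks are allowed. The mean sizes sum to at most $d$.

Discard the outcomes in which more than $D_0$ signal blocks have size at least two, without renormalizing. The total size is then at most $2D_0R+D_1\le d/2$. Choose uniformly random disjoint subsets $A_j$ of the gadget with these sizes. Independently draw uniform signs $\chi_i$ and thresholds $\tau_j$ uniform on $[-T,T]$.

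A sign vector $\sigma$ indexed by the blocks defines a label $x(\sigma)$. It equals $\chi_i\sigma_j$ for $i\in A_j$, and $\chi_i$ on the unused coordinates. Take a Poisson process of pairs $(G,\sigma)$ with intensity $e^{-G}dG$ times counting measure. The gadget potential at $x$ is
$$\lambda^{-1}\max\Big\{G+\sum_j\tau_j\sigma_j:\ x(\sigma)=x\Big\}.$$
A component is a random tag together with the sum of $M$ independent gadget potentials. This defines $P^s$ and its Poisson maximum.

### 5.2 What nearby queries reveal

In this subsection we consider one gadget and a query $w$ with entries in $[-Q,Q]$. Put $v=\lambda w$ and $h_j=\sum_{i\in A_j}\chi_iv_i$, so $|v_i|\le Q^{-3}$.

Order the gadget's Poisson points by their score at $w$. Multiplied by $\lambda$, the $m$th score is
$$g_m+\sum_j\log\big(2\cosh(\tau_j+h_j)\big)+\sum_{i\text{ unused}}\chi_iv_i,$$
where $g_1>g_2>\cdots$ have intensity $e^{-g}dg$. Given the blocks, the signs $\sigma_j^m$ of these points are independent with means $\tanh(\tau_j+h_j)$, and are independent of the $g_m$. Write $x^m=x(\sigma^m)$.

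Tilting reweights the sequence $(g_m)$ by $e^{\alpha g_1}$ and leaves it independent of the rest. Divide the remaining weight by $\prod_i\cosh\alpha v_i$, which is the same in both models. Each unused coordinate then has mean weight one, and block $j$ has weight
$$W_j=\frac{(2\cosh(\tau_j+h_j))^\alpha}{\prod_{i\in A_j}\cosh\alpha v_i}.$$

Given the other blocks, the *pool* for block $j$ is the set of coordinates that they leave free. It has at least $d/2$ elements. A *fresh* block has its size drawn from the prescribed distribution, with a uniform location in the pool, uniform signs and a uniform threshold.

**Lemma 3** *Give each signal block either size distribution, $\nu^0$ or $\nu^1$. Under the tilted law, the event that some $|h_j|>T/2$ has negligible probability. Condition on its complement. Given the other blocks, block $j$ then has density at most $24$ relative to a fresh block. The density is at least $1/6$ when $|h_j|\le T/2$ and the block is a mask or has size at most one.*

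**Proof:** We have $\frac12\le W_j\le2e^{\alpha|h_j|}$. For a fixed set $A_j$ and uniform signs, $h_j$ is subgaussian with variance proxy $T^2Q^{-6}$. So $E[e^{\alpha|h_j|};|h_j|>T/2]$ is negligible, which proves the first claim.

On the complement, $W_j\le3$. Masks and blocks of size at most one never cause a discard, and a signal block has size at most one with probability at least $\frac12$. The conditional normalizing constant is therefore between $\frac18$ and $3$. □

We call this conditioned law the *trimmed law*. Suppose $X_j\in[0,1]$ depends on block $j$ and has fresh mean at most $m_j$ in every pool. Successive conditioning, with $e^x\le1+2x$ on $[0,1]$, shows that under the trimmed law
$$\Pr\Big[\sum_jX_j\ge t\Big]\le\exp\Big(48\sum_jm_j-t\Big).\tag{7}$$

**Lemma 4** *Let $w'$ also have entries in $[-Q,Q]$, and suppose $\zeta=\lambda(w'-w)$ satisfies $\|\zeta\|_2^2\le6T/Q^3$ on the gadget. Under the law tilted at $w$, the best point at $w'$ is among the best $L$ points at $w$, except with negligible probability.*

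**Proof:** We may use the trimmed law. The average of $\zeta_i^2$ over any pool is at most $2Q^{-6}T^{-2}$, and $|Q^3\zeta_i|\le2$. Put $e_j=\sum_{i\in A_j}\chi_i\zeta_i$. For a fresh block, Maclaurin's inequality and $\cosh x\le1+x^2$ on $[-2,2]$ give
$$E\exp(\pm Q^3e_j)\le(1+2/T^2)^R=O(1).$$
By Lemma 3, all $|e_j|\le Q^{-2}$ except with negligible probability.

Let $X_j=\min\{1,Q^4e_j^2\operatorname{sech}^2(\tau_j+h_j)\}$. Averaging $\operatorname{sech}^2$ over $\tau_j$ gives at most $1/T$. So the fresh means sum to at most $Q^4d\cdot2Q^{-6}T^{-3}=12Q$. By (7), except with negligible probability,
$$\sum_je_j^2\operatorname{sech}^2(\tau_j+h_j)\le Q^{-2}.$$

Fix blocks with both properties. For each $m$, the centered variables $Qe_j(\sigma_j^m-E\sigma_j^m)$ are independent and bounded by one, with total variance at most one. Thus $E\exp(Q\langle\zeta,x^m-x^1\rangle)=O(1)$.

Point $m$ beats point $1$ at $w'$ only if $\langle\zeta,x^m-x^1\rangle\ge g_1-g_m$. This has probability $O(Ee^{-Q(g_1-g_m)})$. Under the tilt, $e^{-(g_1-g_m)}$ has law $\mathrm{Beta}(1-\alpha,m-1)$, whose $Q$th moment is at most $\binom{m-1+Q}{Q}^{-1}$. Finally,
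$$\sum_{m>L}\binom{m-1+Q}Q^{-1}=\frac Q{Q-1}\binom{L+Q-1}L^{-1}\le\frac{2\,L!}{Q^L},$$
which is negligible. □

**Lemma 5** *For one gadget, the images of $Z^0(w)P_w^0$ and $Z^1(w)P^1_w$ under $(g_m,x^m)_{m\le L}$ differ in norm by a negligible fraction of $Z^0(w)$.*

**Proof:** The $g_m$ are independent of the labels and have the same law in both models, so we omit them. We use the weights above, restricted to all $|h_j|\le T/2$. Change the signal blocks from $\nu^0$ to $\nu^1$ one at a time. Since $D_1\le n$, it suffices to show that changing one block $j$ alters the measure by a negligible fraction of the sum of the two total masses.

*Patterns.* The *pattern* of a block with signs $\sigma^1,\dots,\sigma^L$ is $\pi=(\sigma^1\sigma^m)_{m\le L}$. Its coordinates satisfy $x_i^m=x_i^1\pi_m$. Describe the block by its set $A$, its pattern, and the signs $x^1_i$ on $A$, and put $h=\sum_{i\in A}x_i^1v_i$. Integrating out the threshold and summing over $\sigma^1$, its weight relative to uniform signs is
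$$\frac{f_\pi(h)\,\mathbf 1[|h|\le T/2]}{\prod_{i\in A}\cosh\alpha v_i},\qquad f_\pi(h)=\frac1T\int_{h-T}^{h+T}(2\cosh t)^{\alpha-L}e^{t\sum_m\pi_m}dt .$$

If $\pi$ is not constant, the integrand is at most $2e^{-|t|}$. If $\pi$ is constant, it differs from $e^{\alpha t}\mathbf 1[t>0]$ by at most $Le^{-|t|}$. As $\alpha T=\frac14$, it follows that for $|h|\le T/2$,
$$f_\pi(h)=c_\pi+a_\pi e^{\alpha h}+O(Le^{-T/2}).\tag{8}$$
Here $|c_\pi|,|a_\pi|=O(1)$, and $a_\pi=0$ unless $\pi$ is constant. Integrating only over $|t|\le1/L$ also shows that $f_\pi(h)\ge p_0:=1/(Q^2T)$ for every pattern.

*Marks.* Mark each mask block independently with probability $p_0/f_\pi(h)$. In the weight of a marked block, $f_\pi(h)$ is replaced by the constant $p_0$. Given all other blocks, a mask is marked and has a specified pattern with probability at least $p_0/12$. Since $D_0p_0=Q$, every pattern has at least $L$ marked masks, except with negligible probability.

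By (7), and since $D_1\eta_0\le Q^2T$, the probability that at least $D_0$ signal blocks other than $j$ have size at least two is also negligible. Delete these two exceptional events from both measures. The discard rule now places no restriction on block $j$.

*Comparison.* Fix the pattern $\pi$ of block $j$, and fix the index set $I$ of the first $L$ marked masks with that pattern. Fix also all data of the blocks outside $I\cup\{j\}$, and factor out their weight. What remains is a measure on the $L$ labels, restricted to the coordinates those outside blocks leave free.

In this measure, substitute (8) and drop the indicators $\mathbf 1[|h|\le T/2]$ for $I\cup\{j\}$. By the tail estimate in Lemma 3, the error is $p_0^L$ times a negligible quantity.

To describe the result, define a measure $\Gamma_b$ as follows. Choose a uniform $b$-subset of the free coordinates. A coordinate in the subset takes each of the two sequences $\pm\pi$ with weight $1/(2\cosh\alpha v_i)$. Any other free coordinate takes the constant sequence $\chi\in\{\pm1\}$ with weight $e^{\alpha\chi v_i}/(2\cosh\alpha v_i)$. Then $\|\Gamma_b\|_1\le1$.

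Given its size, a union of uniformly placed disjoint blocks is a uniform subset. Also, in the term $a_\pi e^{\alpha h}$, the coordinates of block $j$ have exactly the weights of unused coordinates. When block $j$ uses $\nu^s$, the measure is therefore
$$p_0^L\sum_b\Big(c_\pi\,[z^b](\nu^s\mu_R^L)+a_\pi\,[z^b]\mu_R^L\Big)\Gamma_b .$$
By (6), its two versions differ by $p_0^L$ times a negligible quantity.

It remains to sum these errors. Consider the event with the same $I$ and outside data, with the blocks of $I$ marked and of pattern $\pi$, and with block $j$ arbitrary. Its mass is at least $p_0^L4^{-L-1}$ times the weight that we factored out. For fixed $\pi$, these events are disjoint. Summing over them and over the $2^{L-1}$ patterns multiplies the relative error by $2^{O(L)}$, so it stays negligible. □

### 5.3 Proof of Theorem 2

**Indistinguishability on a box.** First suppose all queries lie in $[-Q,Q]^{n_1}$. Call $w,w'$ *near* if $\zeta=\lambda(w'-w)$ has $\|\zeta\|_2^2\le16QT^2$. Each $\zeta_i^2$ is at most one, and Chernoff bounds hold for sampling without replacement [11]. Except with negligible probability over the partition, the following hold for all pairs of queries.

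* If the pair is near, every gadget receives squared norm at most $6T/Q^3$. Its expected share is at most $96T/Q^4$.
* Otherwise, the tag receives squared norm at least $4QT^2$, and so $\rho(w,w')\le e^{-Q/80}$.

Fix such a partition, and let $\mathcal N_l$ index the queries near $w_l$. Condition (b) of Lemma 2 holds with negligible $\varepsilon$.

By Lemma 4, outside an event of negligible tilted probability, the data in condition (a) are determined by the tag and the lists $(g_m,x^m)_{m\le L}$ of the gadgets. The rule that determines them is the same in both models. The weighted measure is a product over the tag and the gadgets, so Lemma 5 gives (a) with negligible $\varepsilon$. Lemma 2 now bounds the total variation distance by $0.01$.

**The entropy in model 0.** The noise $\xi$ leaves the box with probability at most $2ne^{-2Q}$. By Cauchy–Schwarz, this event contributes negligibly to all moments below, as does trimming.

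By Lemma 3, a gadget of the winning component has at most $D_0+24D_1\eta_0+1\le2D_0$ nonempty blocks in expectation. Given the component, the label is determined by one bit for each such block. Both $2D_0M$ and $\beta^2n_1$ are at most $k/Q$. Lemma 1 and (3), applied on $n_1$ coordinates, give
$$EH(\theta^0)\le k/Q+2\beta EU(\theta^0)+3\le k/Q+2.6\sqrt{(k/Q)\,EH(\theta^0)}+3 .$$
Thus $EH(\theta^0)=O(k/Q)$ and $\beta EU(\theta^0)=O(k/Q)$. In particular, $H(\theta^0)\le k-1$ with probability at least $0.99$.

**The entropy in model 1.** Lemma 5 implies $EU(\theta^1)\le EU(\theta^0)+1$. So by Lemma 1, $H_\Pi(J)\le k$ with probability at least $0.999$.

Call coordinate $i$ *live* if the winning component has a signal block $A_j=\{i\}$ with $|\tau_j|\le1$. Set $z_i=Y_i-\chi_i\tanh\tau_j$ for live coordinates, and $z_i=0$ otherwise. For fixed $\Pi$, the vector $z$ is a function of $(J,Y)$. For $0<t\le\frac12$, put
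$$S=\sum_i\big(tz_i\xi_i-t^2z_i^2/2\big).$$
We have $Ee^{x\xi_1}=(\pi x/2)/\sin(\pi x/2)\le e^{x^2/2}$ for $|x|\le1$. Therefore (1) gives
$$H_\Pi(J,Y)\ge E[S\mid\Pi].\tag{9}$$

Under the joint law of $\xi$ and the winning component, $S$ is a sum of $M$ independent gadget terms. Consider one of them. By Lemma 3, each signal block is live with conditional probability at most $24/T$. So the number of live coordinates has mean $O(T^2)$ and second moment $O(T^4)$.

Given $\xi$ and the blocks, a live coordinate satisfies
$$E[z_i\xi_i\mid\xi,\text{blocks}]=\chi_i\xi_i\big(\tanh(\tau_j+\lambda\chi_i\xi_i)-\tanh\tau_j\big)\ge0 .$$
This is $\Omega(\lambda)$ when $0.1\le|\xi_i|\le Q$. Since $\Pr[|\xi_i|<0.1]<0.1$, with probability at least $\frac12$ the noise lies in the box and at most $d/4$ gadget coordinates have $|\xi_i|<0.1$. On this event, at least half of every pool has $|\xi_i|\ge0.1$. By Lemma 3, each signal block is then a live coordinate of this kind with probability $\Omega(1/T)$.

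The gadget term thus has mean at least $\Omega(t\lambda T^2)-O(t^2T^2)$. Take $t$ to be a small constant times $\lambda$. The mean is then $\Omega(\lambda^2T^2)$, and the second moment is $O(\lambda^2Q^2T^4)$. Since $M\ge T\ge Q^{24}$,
$$\frac{\operatorname{Var}E[S\mid\Pi]}{(ES)^2}\le\frac{\operatorname{Var}S}{(ES)^2}=O(Q^{10}/M)=O(Q^{-14}).$$
By (9), with probability at least $0.999$ we have $H_\Pi(J,Y)=\Omega(M\lambda^2T^2)=\Omega(kT/Q^{12})$. Subtract $H_\Pi(J)$ and use $T\ge\Delta/(2Q^5)$. This gives $H(\theta^1)\ge k\Delta/Q^{30}+1$ with probability at least $0.99$.

**Removing the box.** Replace each potential, now on all $n$ coordinates, by the real-valued potential
$$\tilde\theta(y)=\max_x\{\theta(x)-Q\|x-y\|_1\}.$$
Let $\bar w$ be $w$ with its entries clipped to $[-Q,Q]$. Maximizing over each $y_i$ first gives
$$V_{\tilde\theta}(w)=V_\theta(\bar w)+\sum_i(|w_i|-Q)_+ .$$
The maximizers are obtained from the almost surely unique $y_\theta(\bar w)$ by setting $y_i=\operatorname{sign}w_i$ where $|w_i|>Q$, and optionally where $|w_i|=Q$. So the answers to arbitrary queries are a fixed function of answers to queries in the box, and the total variation bound carries over.

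Finally, $y_{\tilde\theta}(\xi)=y_\theta(\xi)$ except with probability $2ne^{-2Q}$. The entropies therefore change by at most $\log2+2n^2e^{-2Q}\le1$. The potentials $\tilde\theta^0,\tilde\theta^1$ satisfy the theorem. □

**Corollary 2** *Consider a one-round algorithm that makes $\exp(o(\log^2n))$ queries and, for every $\theta$, returns $\hat H\ge H(\theta)$ with probability at least $2/3$. For every $\sqrt n\le k\le n/2$, there is a potential with $H(\theta)\le k$ on which*
$$\Pr\big[\hat H\ge\sqrt{nk}/n^{o(1)}\big]\ge0.6 .$$
*In particular, for fixed $\delta>0$ and large $n$, no such algorithm achieves $H\le\hat H\le n^{1/4-\delta}(H+1)$ with probability $2/3$ on every potential.*

**Proof:** Here $\kappa=n^{o(1)}$. Under $\theta^1$, the event $\hat H\ge\sqrt{nk}/\kappa$ has probability at least $0.66$. Conditioning on the algorithm's randomness fixes its queries, so under $\theta^0$ the event has probability at least $0.65$. Intersect it with $H(\theta^0)\le k$ and fix a suitable realization. The last claim follows by taking $k=\sqrt n$. □

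For comparison, average $\langle\xi,y_\theta(\xi)\rangle$ over $O(n^2)$ independent perturbations and add one. By (3) and Chebyshev's inequality, the result lies between $H$ and $1.3\sqrt{nH}+2$ with probability $0.99$. The estimator of [15] thus matches the first bound of Corollary 2 up to a factor $n^{o(1)}$.

## 6 Conclusion and future work

The MAP perturbation entropy bound can be far from the entropy, but for general black-box potentials much of this loss is unavoidable in one round. With independent Gumbel perturbations, both ends of the range allowed by $U$ occur in models that the samples cannot distinguish. With any non-adaptive batch of polynomial size, the guarantee $O(\sqrt{nk})$ on models of entropy at most $k$ cannot be improved by a polynomial factor when $\sqrt n\le k\le n/2$.

Three questions remain. For $k<\sqrt n$, our lower bound $k^{3/2}/n^{o(1)}$ does not match the upper bound $O(\sqrt{nk})$. Our argument also stops at one round, since a second round can direct its queries toward a component it has already seen. Finally, we do not know whether comparable lower bounds hold for the supermodular potentials used in boundary annotation.

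## References

[1] M. Balog, N. Tripuraneni, Z. Ghahramani, and A. Weller. Lost relatives of the Gumbel trick. In *ICML*, 2017.

[2] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 2007.

[3] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. *SIAM Journal on Computing*, 2005.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[5] L. de Haan. A spectral representation for max-stable processes. *Annals of Probability*, 1984.

[6] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.

[7] C. Dombry, S. Engelke, and M. Oesting. Exact simulation of max-stable processes. *Biometrika*, 2016.

[8] C. Dombry and F. Eyi-Minko. Strong mixing properties of max-infinitely divisible random fields. *Stochastic Processes and their Applications*, 2012.

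[9] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[10] T. Hazan, F. Orabona, A. D. Sarwate, S. Maji, and T. Jaakkola. High dimensional inference with random maximum a-posteriori perturbations. *IEEE Transactions on Information Theory*, 2019.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[12] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.

[13] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

[14] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. *arXiv:2604.14061*, 2026.

[15] S. Maji, T. Hazan, and T. Jaakkola. Active boundary annotation using random MAP perturbations. In *AISTATS*, 2014.

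[16] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. In *AISTATS*, 2020.

[17] G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
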